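\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmean}{\mathbf{m}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\dz}{\,\mathrm{d}\mathbf{z}}
\newcommand{\KL}[2]{D_\mathrm{KL}(#1 \parallel #2)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Natural Gradient Form of the CMA-ES]{Natural Gradient Form of the CMA-ES from the Expectation of a Quadratic Polynomial}
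\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives short proofs of the two theorems by which Akimoto, Nagata, Ono and Kobayashi connect the covariance matrix adaptation evolution strategy (CMA-ES) with natural gradient learning. Both proofs start from the formula for the expectation of a quadratic polynomial.

The main theorem gives the natural gradient of the normal log-likelihood in any nonsingular parameterization that separates the mean from the covariance. We differentiate the expectation of a quadratic once, and then take the score itself as the quadratic. Neither the Fisher information matrix nor the covariance part of the score is computed, and no dual coordinates are introduced.

The second theorem gives the learning rates over which a lower bound on the gain in expected fitness increases. We obtain its mean part and its covariance part together, from the signs of an affine function at two points. The maxima in its statement turn out to be global along the search lines.
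\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}

The covariance matrix adaptation evolution strategy (CMA-ES; \cite{HO2001,HMK2003}) seeks a maximizer of a fitness function $f$ on $\R^d$ by sampling from a normal distribution and moving its mean vector $\bmean$ and covariance matrix $\bC$ toward the better samples. In the rank-$\mu$ update, a sample $\bx$ contributes $\bx-\bmean$ to the mean and $(\bx-\bmean)(\bx-\bmean)^\T-\bC$ to the covariance. Natural evolution strategies, due to Wierstra et al.~\cite{WSPS2008}, are designed instead to follow the natural gradient \cite{Amari1998} of the expected fitness.

Akimoto et al.~\cite{ANOK2010,ANOK2012} showed that the two designs agree. Their main theorem \cite[Theorem~4.1]{ANOK2012} says that the two contributions above are the natural gradient of the log-likelihood of $\bx$, up to the Jacobian of the parameterization. Its proof computes the score and the inverse Fisher information matrix and multiplies them. Glasmachers et al.~\cite{GSYWS2010} work in local coordinates that normalize the Fisher information matrix, and Barfoot~\cite{Barfoot2020} organizes the computation with Kronecker products and duplication matrices. The simplest earlier route that we know is that of Ollivier et al.~\cite{OAAH2017}; see also \cite[Section~2.4]{AO2013}. It replaces the matrix computation with the duality between the natural and the expectation parameters of an exponential family.

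Our first aim is a proof that needs neither the computation nor the duality. The idea is the following. Suppose that $\bmean$ and $\bC$ move with the velocities that the CMA-ES assigns to $\bx$. Then the expectation of any quadratic polynomial $g$ changes at the rate $g(\bx)-\E[g]$. The entries of the score are quadratic polynomials of mean zero, and for them this statement is the linear system that defines the natural gradient.

Our second aim is to treat the theorem on learning rates \cite[Theorem~5.1]{ANOK2012} in the same way. Here the quadratic polynomial is the logarithm of the ratio of two normal densities, and the only further tool is the positivity of the Kullback--Leibler (KL) divergence. The closest earlier argument is that of Akimoto and Ollivier~\cite{AO2013}.

Section~\ref{sec:cma} recalls the update rules, and Section~\ref{sec:ngl} gives the definitions and two elementary formulas. Section~\ref{sec:natural} proves the main theorem and compares the proof with the earlier ones. Section~\ref{sec:rates} does the same for the theorem on learning rates. Section~\ref{sec:summary} is a summary.

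\section{Rank-$\mu$ Update in the CMA-ES}
\label{sec:cma}

Write $\pi(\bz;\bmean,\bC)$ for the normal density on $\R^d$ with mean $\bmean$ and positive definite covariance $\bC$. The algorithm studied in \cite{ANOK2012} has no global step-size and no evolution paths. In each iteration it draws $\bx_1,\dots,\bx_\lambda$ from $\pi(\cdot\,;\bmean,\bC)$, gives $\bx_i$ a weight $\mathrm{w}_{R_i}$ according to its fitness rank $R_i$, and sets
\begin{equation}
\label{eq:cma}
\begin{split}
 \bmean^{\mathrm{new}} &= \bmean+\eta_m\sum_{i=1}^\lambda \mathrm{w}_{R_i}(\bx_i-\bmean),\\
 \bC^{\mathrm{new}} &= \bC+\eta_C\sum_{i=1}^\lambda \mathrm{w}_{R_i}\bigl((\bx_i-\bmean)(\bx_i-\bmean)^\T-\bC\bigr).
\end{split}
\end{equation}
The numbers $\eta_m$ and $\eta_C$ are the learning rates.

\section{Natural Gradient of the Expected Fitness}
\label{sec:ngl}

\paragraph{\emph{Score and Natural Gradient.}}
Let the mean $\bmean(\theta)$ and the positive definite covariance $\bC(\theta)$ be differentiable functions on an open subset of $\R^n$, and put $\pi(\bz;\theta)=\pi(\bz;\bmean(\theta),\bC(\theta))$. We fix a point $\theta$ throughout. The symbols $\bmean$ and $\bC$ denote the values at this point, and $\E$ is the expectation under $\pi(\cdot\,;\theta)$. The score and the Fisher information matrix are
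\[
 \bs(\bz)=\nabla_\theta\ln\pi(\bz;\theta),\qquad \bF=\E[\bs\bs^\T].
\]
The expected fitness is $J(\theta)=\int f(\bz)\pi(\bz;\theta)\dz$. When $\bF$ is nonsingular, its natural gradient is $\tilde\nabla J=\bF^{-1}\nabla J$.

\medskip
\paragraph{\emph{Derivative of an Expectation.}}
Let $h$ be integrable against $\pi(\cdot\,;\bmean,\rho\bC)$ for some $\rho>1$, as every polynomial is. Then $\E[|h(\bz)|(1+\|\bz\|^2)]$ is finite, and $\nabla\pi=\pi\nabla\ln\pi$ gives the usual identity
\begin{equation}
\label{eq:score}
 \nabla_{\theta'}\int h(\bz)\pi(\bz;\theta')\dz\,\Big|_{\theta'=\theta}=\E[h\bs].
\end{equation}
To justify both claims, let $(\bmean',\bC')$ range over a small neighborhood of $(\bmean,\bC)$. There $(\bC')^{-1}-(\rho\bC)^{-1}$ is uniformly positive definite. Hence, for some constants $K$ and $K'$, the density and its first derivatives in $(\bmean',\bC')$ are bounded in absolute value by
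\[
 K(1+\|\bz\|^2)\,\pi(\bz;\bmean',\bC')\le K'\pi(\bz;\bmean,\rho\bC).
\]
Dominated convergence and the chain rule then apply.

\medskip
\paragraph{\emph{Expectation of a Quadratic.}}
We call a polynomial of degree at most two a quadratic, and expand it about the fixed point $\bmean$ as
\begin{equation}
\label{eq:g}
 g(\bz)=c+\bb^\T(\bz-\bmean)+(\bz-\bmean)^\T\bA(\bz-\bmean),
\end{equation}
with $\bA$ symmetric. The definitions of mean and covariance give
\begin{equation}
\label{eq:mean}
 \int g(\bz)\pi(\bz;\bmean',\bC')\dz
 =c+\bb^\T(\bmean'-\bmean)+\tr(\bA\bC')+(\bmean'-\bmean)^\T\bA(\bmean'-\bmean).
\end{equation}

\section{Relation of the CMA-ES to the Natural Gradient}
\label{sec:natural}

In this section we prove the main theorem, read off the update \eqref{eq:cma}, and comment on the proof.

\subsection{Explicit Form of the Natural Gradient}

Let $\vech$ list the entries of a symmetric matrix on and below the diagonal. Split $\theta$ into $\theta_m\in\R^d$ and $\theta_C\in\R^{d(d+1)/2}$. As in \cite{ANOK2012}, we assume that
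\begin{equation}
\label{eq:asm}
 \frac{\partial\bmean}{\partial\theta_C^\T}=\zero,\qquad
 \frac{\partial\vech(\bC)}{\partial\theta_m^\T}=\zero
\end{equation}
at the point $\theta$. The two remaining Jacobians are the square matrices
\[
 \bD_m=\frac{\partial\bmean}{\partial\theta_m^\T},\qquad
 \bD_C=\frac{\partial\vech(\bC)}{\partial\theta_C^\T}.
\]
Let $\bs_m,\bs_C$ be the two parts of $\bs$, and let $\bF_m,\bF_C$ be the corresponding diagonal blocks of $\bF$.

\begin{thm}[{\cite[Theorem~4.1]{ANOK2012}}]
\label{thm:1}
If \eqref{eq:asm} holds and $\bF$ is nonsingular, then $\bD_m$ and $\bD_C$ are invertible, $\bF=\diag(\bF_m,\bF_C)$, and for every $\bx\in\R^d$,
\begin{equation}
\label{eq:ng}
\begin{split}
 \bF_m^{-1}\nabla_{\theta_m}\ln\pi(\bx;\theta)&=\bD_m^{-1}(\bx-\bmean),\\
 \bF_C^{-1}\nabla_{\theta_C}\ln\pi(\bx;\theta)&=\bD_C^{-1}\vech\bigl((\bx-\bmean)(\bx-\bmean)^\T-\bC\bigr).
\end{split}
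\end{equation}
\end{thm}

In \cite{ANOK2012} the block form of $\bF$ is obtained beforehand from a quoted formula for its entries. We do not use that formula, so we have made the block form part of the statement. Below, $\partial_\bv$ is the derivative at $\theta$ in the direction $\bv\in\R^n$.

\begin{proof}
Hold a quadratic $g$ fixed, put $\bmean'=\bmean(\theta+t\bv)$ and $\bC'=\bC(\theta+t\bv)$ in \eqref{eq:mean}, and differentiate at $t=0$ using \eqref{eq:score}. The last term of \eqref{eq:mean} is $O(t^2)$, so
\begin{equation}
\label{eq:key}
 \E[g\,\bs^\T]\,\bv=\bb^\T\partial_\bv\bmean+\tr(\bA\,\partial_\bv\bC).
\end{equation}
The choice $g=1$ shows that $\E[\bs]=\zero$. Since $\ln\pi(\bz;\theta)$ is a quadratic in $\bz$ with coefficients differentiable in $\theta$, each entry $s_i$ of the score is a quadratic. For $g=s_i$, the left side of \eqref{eq:key} is $(\bF\bv)_i$.

In particular, if $\partial_\bv\bmean$ and $\partial_\bv\bC$ vanish, then $\bF\bv=\zero$ and so $\bv=\zero$. Thus the square matrix $\diag(\bD_m,\bD_C)$, which maps $\bv$ to $(\partial_\bv\bmean,\vech\partial_\bv\bC)$, is invertible.

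Now put $\by=\bx-\bmean$, and let $\bv$ consist of the two right-hand sides of \eqref{eq:ng}. Then $\partial_\bv\bmean=\by$ and $\partial_\bv\bC=\by\by^\T-\bC$, and \eqref{eq:key} becomes
\begin{equation}
\label{eq:eval}
 \E[g\,\bs^\T]\,\bv=\bb^\T\by+\by^\T\bA\by-\tr(\bA\bC)=g(\bx)-\E[g].
\end{equation}
Taking $g=s_i$ for each $i$ gives $\bF\bv=\bs(\bx)$.

It remains to separate the blocks. By \eqref{eq:asm}, $\bs_m$ arises from varying only the mean in $\ln\pi$, so it is odd in $\bz-\bmean$. Likewise $\bs_C$ arises from varying only the covariance, so it is even. Hence $\E[\bs_m\bs_C^\T]=\zero$, and $\bF\bv=\bs(\bx)$ is \eqref{eq:ng}.
\end{proof}

\subsection{Recovery of the Parameter Update in the CMA-ES}

Take $\theta_m=\bmean$ and $\theta_C=\vech(\bC)$, so that $\bD_m$ and $\bD_C$ are identity matrices. Then $\bF$ is automatically nonsingular. Indeed, $\bF\bv=\zero$ implies $\E[(\bs^\T\bv)^2]=0$, so the right side of \eqref{eq:key} vanishes for all $\bb$ and $\bA$, and $\bv=\zero$.

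If the integral defining $J$ converges absolutely near $\theta$, then \eqref{eq:score} applies to $h=f$. Theorem~\ref{thm:1} therefore gives
\begin{equation}
\label{eq:ngJ}
\begin{split}
 \tilde\nabla_{\theta_m}J(\theta)&=\E[f(\bz)(\bz-\bmean)],\\
 \tilde\nabla_{\theta_C}J(\theta)&=\vech\E\bigl[f(\bz)\bigl((\bz-\bmean)(\bz-\bmean)^\T-\bC\bigr)\bigr].
\end{split}
\end{equation}
The sample averages of these expressions are the sums in \eqref{eq:cma}, with $f(\bx_i)/\lambda$ in place of $\mathrm{w}_{R_i}$. This is the correspondence found in \cite{ANOK2010,ANOK2012}.

\subsection{Remarks}

\paragraph{\emph{Comparison with the Direct Computations.}}
The proof in \cite{ANOK2012} begins with the quoted formula
\begin{equation}
\label{eq:fisher}
 \bF_{ij}=(\partial_i\bmean)^\T\bC^{-1}\partial_j\bmean
 +\tfrac12\tr\bigl(\bC^{-1}(\partial_i\bC)\,\bC^{-1}\partial_j\bC\bigr).
\end{equation}
It then differentiates $\bC^{-1}$ and $\ln\det\bC$, rewrites the traces through $\vech(2\bC^{-1}-\diag(\bC^{-1}))$, and factors and inverts each block. The later steps can be shortened by better notation or by normalized coordinates. One must still compute the score and establish \eqref{eq:fisher}, which is usually done from the fourth moments of the normal distribution or from the Hessian of $\ln\pi$, as in \cite{Barfoot2020}. The proof above does none of this, because it never needs the values of $\bb$ and $\bA$ for the score. If one does compute them, one finds $\bb=\bC^{-1}\partial_i\bmean$ and $\bA=\frac12\bC^{-1}(\partial_i\bC)\bC^{-1}$ for $g=s_i$, and \eqref{eq:fisher} follows from \eqref{eq:key} as a by-product.

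\medskip
\paragraph{\emph{Comparison with the Exponential Family Argument.}}
For an exponential family with sufficient statistic $T$, the natural gradient of the log-likelihood in the expectation parameters is $T(\bx)-\E[T]$ \cite{OAAH2017,AO2013}. A complete proof of Theorem~\ref{thm:1} along this route has four steps.
\begin{enumerate}
 \item Check that $(\bC^{-1}\bmean,-\frac12\bC^{-1})$ and $(\bmean,\bC+\bmean\bmean^\T)$ are natural and expectation coordinates for the normal family.
 \item Differentiate the log-partition function twice, to identify the Fisher information matrix with the Jacobian between these coordinates.
 \item Use the transformation law of the natural gradient to obtain $T(\bx)-\E[T]$.
 \item Show that $\theta$ is related to these coordinates by an invertible Jacobian, and transform the result to $\theta$.
\end{enumerate}
That route also relies on \eqref{eq:score} and on the first two moments, and it also has to separate the blocks. The proof above uses these shared ingredients and replaces the four steps with the substitution $g=s_i$ in \eqref{eq:key}. Both arguments rest on the same property of the normal family, namely that its log-densities lie in one finite-dimensional space of functions.

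\medskip
\paragraph{\emph{Origin of the Ingredients.}}
Identity \eqref{eq:score} is the one behind the Cram\'er--Rao inequality, whose equality case is classically tied to exponential families \cite{Wijsman1973,AN2000}. Identity \eqref{eq:key} is the quadratic case of the formulas of Bonnet~\cite{Bonnet1964} and Price~\cite{Price1958}. Identity \eqref{eq:eval} says that, as far as quadratics can detect, a step along $\bv$ agrees to first order with mixing in a point mass at $\bx$. This is close in spirit to the description of the natural gradient as an infinitesimal maximum likelihood update \cite[Theorem~10]{OAAH2017}. Our contribution is to apply these identities to the score itself, so that they prove the whole theorem in the given coordinates.

\medskip
\paragraph{\emph{Restricted Covariance Matrices.}}
To obtain $\bF\bv=\bs(\bx)$, the equality $\partial_\bv\bC=\by\by^\T-\bC$ is needed only after taking the trace against those matrices $\bA$ that occur in the score. If $\bC=\diag(\sigma_1,\dots,\sigma_d)$, they are diagonal, and it suffices that $\partial_\bv\sigma_i=y_i^2-\sigma_i$. If $\bC=\sigma\bC_0$ with $\bC_0$ fixed, they are multiples of $\bC_0^{-1}$, and it suffices that $\partial_\bv\sigma=\by^\T\bC_0^{-1}\by/d-\sigma$. These are the two further formulas stated in \cite[Section~4.3]{ANOK2012}.

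\section{Learning Rates for Monotone Improvement}
\label{sec:rates}

We now turn to steps of finite length along the exact natural gradient. In this section $f$ is positive, $\theta_m=\bmean$ and $\theta_C=\vech(\bC)$.

\subsection{Monotonicity of the Lower Bound}

Consider the probability density $q(\bz)=f(\bz)\pi(\bz;\theta)/J(\theta)$. Write $\E_q$ for the expectation under $q$, and put $Q(\theta,\theta')=\E_q[\ln\pi(\bz;\theta')]$. Jensen's inequality gives the expectation-maximization bound used in \cite{DH1997,ANOK2012}:
\begin{equation}
\label{eq:em}
 \ln\frac{J(\theta')}{J(\theta)}
 =\ln\E_q\biggl[\frac{\pi(\bz;\theta')}{\pi(\bz;\theta)}\biggr]
 \ge Q(\theta,\theta')-Q(\theta,\theta).
\end{equation}
A step with separate learning rates leads to the point
\[
 \theta'(\eta_m,\eta_C)=
 \bigl(\theta_m+\eta_m\tilde\nabla_{\theta_m}J(\theta),\;
 \theta_C+\eta_C\tilde\nabla_{\theta_C}J(\theta)\bigr).
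\]
Let $I$ be the set of real $\eta_C$ for which its covariance matrix is positive definite.

\begin{thm}
\label{thm:2}
Suppose that $J$ is finite near $\theta$. Then $I$ is an open interval containing $[0,1/J(\theta)]$. Each of the following functions is strictly increasing for $\eta\le1/J(\theta)$ and strictly decreasing for $\eta\ge1/J(\theta)$:
\begin{enumerate}
 \item[(i)] $\eta\mapsto Q(\theta,\theta'(0,\eta))$ on $I$, provided that $\tilde\nabla_{\theta_C}J(\theta)\ne\zero$;
 \item[(ii)] $\eta\mapsto Q(\theta,\theta'(\eta,\eta_C))$ on $\R$, for any $\eta_C\in I$, provided that $\tilde\nabla_{\theta_m}J(\theta)\ne\zero$.
\end{enumerate}
\end{thm}

This contains \cite[Theorem~5.1]{ANOK2012}, which assumes that $J$ is differentiable and asserts strict increase on $(0,1/J(\theta))$ with a local maximum at $1/J(\theta)$.

\begin{proof}
By Section~\ref{sec:ngl} with $h=f$, the moments $\ba=\E_q[\bz-\bmean]$ and $\bS=\E_q[(\bz-\bmean)(\bz-\bmean)^\T]$ are finite. Put $t=\eta J(\theta)$. By \eqref{eq:ngJ}, the densities along the two lines are
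\[
 \text{(i)}\quad p_t=\pi\bigl(\cdot\,;\bmean,\bC+t(\bS-\bC)\bigr),\qquad
 \text{(ii)}\quad p_t=\pi(\cdot\,;\bmean+t\ba,\bC'),
\]
where $\bC'$ does not depend on $t$. The matrix $\bS$ is positive definite because $q$ is a density. The positive definite matrices form an open convex set, so the claim about $I$ follows.

Take two admissible values $r$ and $t$ with $r<t\le1$ or $1\le t<r$, and let $g=\ln(p_t/p_r)$. We must show that $\E_q[g]>0$, since this is the value of $Q$ at $t$ minus its value at $r$. The function $g$ is a quadratic \eqref{eq:g}, with $\bb=\zero$ in case (i) and $\bA=\zero$ in case (ii). In both cases \eqref{eq:mean} gives
\[
 \varphi(\tau):=\int g\,p_\tau\dz=c+\tau\,\bb^\T\ba+\tr\bigl(\bA(\bC+\tau(\bS-\bC))\bigr).
\]
Thus $\varphi$ is affine, and $\varphi(1)=c+\bb^\T\ba+\tr(\bA\bS)=\E_q[g]$. The relevant gradient is nonzero, so $p_r\ne p_t$, and
\[
 \varphi(r)=-\KL{p_r}{p_t}<0<\KL{p_t}{p_r}=\varphi(t).
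\]
As $t$ lies between $r$ and $1$, we conclude that $\varphi(1)\ge\varphi(t)>0$.
\end{proof}

To apply the theorem, change first the covariance and then the mean. Together with \eqref{eq:em}, this gives $J(\theta'(\eta_m,\eta_C))>J(\theta)$ whenever $\nabla J(\theta)\ne\zero$ and both learning rates lie in $(0,1/J(\theta)]$.

\subsection{Relation to Earlier Arguments}

The proof in \cite{ANOK2012} differentiates $Q$ along each of the two lines separately, and expresses the derivative through the Fisher information matrix at the moving point. Akimoto and Ollivier~\cite{AO2013} identify the CMA-ES step as a blockwise maximizer of a weighted log-likelihood. They then use the KL divergence to prove improvement over the starting point for normalized learning rates up to one. We owe to them the use of the divergence in place of a derivative. The proof above omits the maximization problem and compares any two points on the same side of the peak, as the monotonicity statement requires. The relation among $\varphi(r)$, $\varphi(t)$ and $\varphi(1)$ is an instance of the standard three-point relation for divergences on a flat family \cite{AN2000}.

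\section{Summary}
\label{sec:summary}

We derived both theorems of \cite{ANOK2012}, with no added hypotheses, from the expectation \eqref{eq:mean} of a quadratic. Taking the quadratic to be an entry of the score gave the natural gradient and the invertibility of the Jacobians. Taking it to be a log-likelihood ratio gave the range of learning rates, for the mean and the covariance at once.

The scope is that of the original theorems. Evolution paths and step-size control are not covered, and the improvement guarantee concerns the exact natural gradient rather than its estimate from finitely many samples.

\end{document}
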